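# TURNING MEDIAN REGRESSION WITH NON-IDENTICAL NOISE INTO GAUSSIAN REGRESSION: THE EXACT SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y_i=f(x_i)+\epsilon_i$, $i=1,\ldots,n$, on a deterministic design in $[0,1]$ with gaps of order at most $1/n$, where $f$ is Hölder with exponent $\alpha\le 1$. The errors are independent with median zero. Their laws are unknown, may all be different, and may have arbitrary tails. Near the origin they have densities of smoothness $s\ge1$, whose value at the origin is at least $c_1$. We ask whether some randomized transformation of the data is close in total variation, uniformly over the model, to Gaussian regression with the same signal and variance $\sigma^2$. For every $\sigma>1/(2c_1)$, the answer is yes if and only if $s(2\alpha-1)(4\alpha+1)>\alpha$. For Lipschitz densities this reads $\alpha>(3+\sqrt{41})/16=0.587\ldots$. The threshold exceeds the classical value $1/2$ for every finite $s$, and below it the smallest achievable distance tends to one. The constant $1/(2c_1)$ cannot be lowered. The transformation is explicit. The impossibility proof shows that removing the bias caused by the unknown densities necessarily creates detectable dependence.

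**Key words and phrases:** Asymptotic equivalence, deficiency, heteroscedasticity, median, non-equispaced design, robust regression.

## 1. Introduction and Set-up

Let a signal $f$ be observed through

$$Y_i=f(x_i)+\epsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$

where $x_1<\cdots<x_n$ are given points of $[0,1]$, and $f$ belongs to

$$\mathcal F_\alpha=\{f:\ |f(x)-f(y)|\le L|x-y|^\alpha\ \text{for all }x,y\},\qquad 0<\alpha\le1.$$

The errors are independent with median zero, and nothing is assumed about their tails. As is usual in quantile regression, their laws $H_1,\ldots,H_n$ need not be equal.

A well-established strategy for (1.1) is to transform the data so that they look Gaussian, and then to apply a Gaussian method. Brown, Cai, and Zhou (2008) do this with the medians of binned data. Antoniadis, Gijbels, and Poggi (2009) extend the method to non-equispaced designs, and Cai and Zhou (2009) prove that the bin medians are asymptotically equivalent to a Gaussian experiment. All three papers assume one common error law, which gives the medians essentially a common variance and a common bias. Antoniadis, Gijbels, and Poggi (2009) use equal bin counts in order to preserve this structure, and they point out that the heteroscedasticity caused by unequal counts is already a serious obstacle.

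We determine how far the strategy itself can go, when the transformation is arbitrary and the error laws vary freely. Let $\mathcal H_s$ be the class of laws with median zero that have an $s$-smooth density $h$ near the origin, with $h(0)\ge c_1$. The precise definition is in Section 3. Write $P_{f,H}$ for the law of the data and $Q_{f,\sigma}=\bigotimes_i N(f(x_i),\sigma^2)$. The quantity of interest is the deficiency of Le Cam (1964),

$$D_n(\sigma)=\inf_{\mathsf T}\ \sup_{f\in\mathcal F_\alpha}\ \sup_{H_1,\ldots,H_n\in\mathcal H_s} d_{TV}(\mathsf TP_{f,H},Q_{f,\sigma}),\tag{1.2}$$

where $\mathsf T$ ranges over all Markov kernels from $\mathbb R^n$ to $\mathbb R^n$. If $D_n(\sigma)\to0$, every Gaussian estimator, test or confidence set can be used in (1.1), with the same risk up to $o(1)$ for every bounded loss.

For $s\ge1$, for designs with gaps $O(1/n)$, and for $\sigma>1/(2c_1)$, we prove that $D_n(\sigma)\to0$ if and only if $\alpha>\alpha_s$, where

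$$\alpha_s=\frac{2s+1+\sqrt{36s^2+4s+1}}{16s}\tag{1.3}$$

is the positive root of $s(2\alpha-1)(4\alpha+1)=\alpha$. Thus $\alpha_1=0.587\ldots$, $\alpha_3=0.528\ldots$, and $\alpha_s$ decreases to $1/2$ without reaching it.

The classical boundary for such results is $1/2$. See Brown and Low (1996), Brown and Zhang (1998) and, for a known regular error density, Grama and Nussbaum (2002). Carter (2007) treats Gaussian errors with an unknown smooth variance function. Robust estimators for heteroscedastic errors are available (Chichignoud and Lederer (2014)), but their risk bounds concern one loss function and do not compare experiments. We also show that $\alpha>1/2$ remains sufficient if the errors have a common law, if the values $h_i(0)$ are known, or if the errors have mean zero and light tails. The larger threshold therefore comes from the combination of medians with unknown, unequal laws.

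Here is an informal account of (1.3). To resolve $f$ one needs bins of $m$ points with $(m/n)^\alpha\ll n^{-1/2}$. Converting signs of residuals into values of $f$ requires the error densities near zero, and within one bin these can be calibrated only up to a bias $m^{-s}$. This calibration error multiplies the error of the pilot estimate. A pilot with $N$ pieces therefore leaves a bias $m^{-s}N^{-\alpha}$, which must be $o(n^{-1/2})$. Its noise is shared between bins and creates dependence of chi-square size $Nm^{-4s}$, which must be $o(1)$. The three requirements are compatible exactly when $\alpha>\alpha_s$. The main point of the paper is that every Markov kernel faces this conflict.

Several tools are borrowed. The calibration is a form of the inverse sampling of Haldane (1945). Exact Gaussian laws are obtained with the Poisson estimator of an exponential (Beskos, Papaspiliopoulos, Roberts, and Fearnhead (2006)) and the positive part of a signed kernel, a device also used by Lou, Bresler, and Pananjady (2024). The lower bound correlates the output of a kernel with scores of its input, as in the tracing arguments of Dwork, Smith, Steinke, Ullman, and Vadhan (2015) and Cai, Wang, and Zhang (2021). Here that idea has to be applied to second derivatives of the likelihood.

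Section 2 describes the transformation. Section 3 states the assumptions and the results. The proofs are in the Appendix.

## 2. The Proposed Procedure

Fix $\alpha>\alpha_s$ and constants $1/(2c_1)=\sigma_0<\sigma_1<\sigma_2<\sigma_3<\sigma$. Put $u=1-1/(2\alpha_s)$ and $\nu=2/(1+4\alpha_s)$. The equation defining $\alpha_s$, together with $1/2<\alpha_s<3/5$, gives

$$su=\frac\nu4,\qquad \alpha_s(1-u)=\frac12,\qquad \alpha_s\nu=\frac12-\frac\nu4,\qquad \frac12<\nu<\frac23,\qquad 0<u<\frac16.\tag{2.1}$$

For a small $\eta>0$, specified in Section 3, let

$$\ell=\lceil n^{u+2\eta}\rceil,\quad m=\lceil n^{u+3\eta}\rceil,\quad M=\lceil n^{1-\nu}\rceil,\quad M_0=\lceil n^{1/2+4\eta}\rceil,$$

$$\rho=n^{-1/4-\eta},\qquad \beta=n^{-1/(4s)},\qquad V=M^{-1/2}n^{3\eta/4}.$$

Cut $\{1,\ldots,n\}$ into runs of consecutive indices, called *long blocks*, with sizes in $[M_0,2M_0)$. Cut each long block into *blocks* with sizes in $[M,2M)$, and each block into *bins* with sizes in $[m,2m)$. Cut each bin into *cells* of exactly $\ell$ indices, leaving fewer than $\ell$ unused. The first two cells of each bin are reserved for pilot estimates. The others are the *working cells*.

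**Step 1: local medians.** In each long block, let $t$ be a median of the observations in the first cells of its bins. For the other indices of the long block, set $\xi_i=1\{Y_i>t\}-1/2$.

**Step 2: calibrated sums of signs.** Let $K$ be supported on $[-1,1]$, with $\bar K=\sup|K|<\infty$, $\int K=1$, and $\int y^jK(y)dy=0$ for integers $1\le j<s$. Write $K_b=b^{-1}K(\cdot/b)$.

Consider a set $I$ of $q$ indices in one long block, and put $b=n^\eta/q$. Independently for $i\in I$, let $\zeta_i$ equal the sign of $K((Y_i-t)/b)$ with probability $|K((Y_i-t)/b)|/\bar K$, and zero otherwise. Let $T$ be the first index of $I$ at which the running sum of the $\zeta_i$ equals

$$J_n=\lfloor n^\eta/(2\sigma_1\bar K)\rfloor,$$

or the last index of $I$ if this never happens. With $\lambda=b/(\bar KJ_n)$, define for real $v$

$$X(I,v)=v+\lambda\sum_{i\in I,\ i\le T}\{\xi_i-vK_\beta(Y_i-t)\}.\tag{2.2}$$

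We use this statistic twice. In each block, let $I$ be the union of the second cells, and let $v$ be $X(I,0)$ clipped to $[-V,V]$. Then compute $X(\mathcal C,v)$ for every working cell $\mathcal C$ of that block.

**Step 3: from means to Gaussian variables.** Let $\tau=\sigma_3/\sigma_2>1$, and let $\varphi_\tau$ be the $N(0,\tau^2)$ density. Given numbers $U_1,\ldots,U_r$, put $r_0=r-r^{2/3}$ and $z_j=\sqrt r\,U_j/r_0$. Draw an independent $R\sim\text{Poisson}(r_0)$, and form

$$g=\prod_{j\le \min(R,r)}(1-z_j\partial)\ \varphi_\tau,\tag{2.3}$$

where $\partial$ denotes differentiation. The function $g$ integrates to one. Draw $G(U_1,\ldots,U_r)$ from the density proportional to its positive part.

In a bin $B$ with working cells $\mathcal C_1,\ldots,\mathcal C_r$, apply this to $U_j=\sqrt\ell\,X(\mathcal C_j,v)/\sigma_2$, and call the result $G_B$.

**Step 4: output.** For $i\in B$, set

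$$Z_i=t+\frac{\sigma_2}{\sqrt{r\ell}}\,G_B+E_i,\tag{2.4}$$

where $(E_i)_{i\in B}$ is an independent centered Gaussian vector with covariance $\sigma^2\mathrm{Id}-\sigma_3^2(r\ell)^{-1}\mathbf 1\mathbf 1^\top$. This matrix is positive definite for large $n$, because $r\ell/|B|\to1$.

**Remark 2.1.** The pilot $t$ is accurate but biased, whereas $t+v$ is noisier but has a much smaller bias. The second pilot enters (2.2) linearly and does not affect $T$. Its noise therefore produces no further bias.

## 3. Theoretical Properties

Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and all order symbols, are uniform in $n$, $f$ and $H_1,\ldots,H_n$.

**Assumptions on the noise distributions**

Fix $s\ge1$, and let $s'$ be the largest integer smaller than $s$. Fix positive constants with $c_1<c_3$ and $2c_1c_2<1$. Let $\mathcal H_s$ be the set of laws with median zero that have on $[-c_2,c_2]$ a density $h$ satisfying

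$$h(0)\ge c_1,\qquad \max_{0\le j\le s'}|h^{(j)}(y)|\le c_3,\qquad |h^{(s')}(y)-h^{(s')}(y')|\le c_3|y-y'|^{s-s'}.$$

(A) The errors $\epsilon_i$ are independent, with laws $H_i\in\mathcal H_s$ and corresponding densities $h_i$.

**Assumption on the design**

(B) With $x_0=0$ and $x_{n+1}=1$, we have $\max_i(x_{i+1}-x_i)\le C_0/n$ for a constant $C_0$.

**Remark 3.1.** Apart from the end points, (B) is Condition (B'') of Antoniadis, Gijbels, and Poggi (2009). Their noise conditions (A1) and (A3) correspond to the orders of smoothness $s=1$ and $s=3$. No analogue of their moment condition is needed.

We choose $\eta$ so small that the oscillation of $f(x_i)$ is

$$o(n^{-1/2-\eta})\ \text{on bins},\qquad o(n^{\nu/4-1/2})\ \text{on blocks},\qquad o(\rho)\ \text{on long blocks},\tag{3.1}$$

and so that

$$\rho\sqrt M,\qquad V\sqrt m,\qquad \frac{V^2}{\beta},\qquad \frac{V}{\beta\sqrt\ell},\qquad \frac{n^{1/4+2\eta}}{M},\qquad n^{\eta-(1-\nu)/4}\qquad\text{all tend to }0.\tag{3.2}$$

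This is possible because the corresponding inequalities between exponents are strict at $\eta=0$. For (3.1), this follows from (B), (2.1) and $\alpha>\alpha_s$. For (3.2), it follows from $1/3<1-\nu<1/2$, from $u<1/6$, and from

$$1-\nu+u=1-\nu+\frac{\nu}{4s}>\frac13+\frac1{6s}\ge\frac1{2s}.$$

The first result describes the statistics (2.2). Write $\Delta_i=f(x_i)-t$.

**Proposition 3.1.** *Assume* (A) *and* (3.2), *and condition on first cells for which* $\max_i|\Delta_i|\le\rho$. *Let $I$ be a working cell and $v\in[-V,V]$ a fixed number, or let $I$ be the union of the second cells of a block and $v=0$. Put $q=|I|$ and $b=n^\eta/q$.*

(i) *For any $\Delta\in[-\rho,\rho]$,*

$$\mathbb EX(I,v)=\Delta+\Gamma(v-\Delta)+A,$$

*where $\Gamma$ and $A$ do not depend on $v$, and*

$$|\Gamma|\le C(b^s+n^{-1/4}),\qquad |A|\le C\Big(\max_{i\in I}|\Delta_i-\Delta|+n^{-1/2-\eta}\Big).$$

(ii) *We have $q\,\mathbb EX(I,v)^2\le\sigma_1^2+o(1)$, and $\mathbb P\{\sqrt q\,|X(I,v)|>y\}\le Ce^{-cy}$ for all $y>0$.*

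A proof is given in the Appendix. The main result is the following.

**Theorem 3.1.** *Let $s\ge1$ and $0<\alpha\le1$, and consider model* (1.1) *under* (A), *along any sequence of designs satisfying* (B).

(i) *If $\alpha>\alpha_s$ and $\sigma>1/(2c_1)$, then $D_n(\sigma)\to0$. More precisely, the law of the vector* (2.4) *is within $O(n^{-\eta/2})$ of $Q_{f,\sigma}$ in total variation.*

(ii) *Let $\sigma>0$ be arbitrary. If $\alpha<\alpha_s$, then $D_n(\sigma)\to1$. If $\alpha=\alpha_s$, then $\liminf_nD_n(\sigma)>0$.*

(iii) *If $0<\sigma<1/(2c_1)$, then $\liminf_nD_n(\sigma)>0$ for every $\alpha$.*

For part (i), a central limit theorem within each bin is far too crude, since there are many more bins than points in a bin. The next lemma replaces it. It says that the output of Step 3 retains the means of its inputs and almost nothing else about their laws.

**Lemma 3.1.** *Fix $\tau>1$. Let $U_1,\ldots,U_r$ be independent, with $|\mathbb EU_j|\le r^{-1/2}$, $\mathbb EU_j^2\le1$ and $\mathbb P\{|U_j|>y\}\le Ce^{-cy}$. There is $c'>0$ such that, for large $r$, the density of $G(U_1,\ldots,U_r)$ is within $e^{-r^{c'}}$ in $L_1$ of a function that depends on the laws of the $U_j$ only through their means. If all the means equal $\theta$, it is within $e^{-r^{c'}}$ of the $N(\sqrt r\,\theta,\tau^2)$ density.*

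For part (ii), we bound the deficiency on one short interval and then amplify the bound. The deficiency of one experiment relative to another is defined as in (1.2).

**Lemma 3.2.** *For $j=1,\ldots,N$, let $\mathcal E_j$ and $\mathcal G_j$ be experiments on Euclidean spaces with the same finite parameter set $\Omega_j$. Suppose that each $\mathcal E_j$ has deficiency larger than $\kappa>0$ relative to $\mathcal G_j$. Then, on the parameter set $\prod_j\Omega_j$, the deficiency of $\bigotimes_j\mathcal E_j$ relative to $\bigotimes_j\mathcal G_j$ is at least*

$$\max\Big\{1-\frac2{N\kappa^2},\ \frac3{32}\min(1,\sqrt N\kappa)\Big\}.$$

This is the analogue for deficiencies of known bounds on the total variation distance between product measures; see Kontorovich (2025).

The same construction shows which features of the model raise the threshold.

**Proposition 3.2.** *Assume* (B) *and $1/2<\alpha\le1$. In each of the following cases there are Markov kernels whose output is uniformly within $o(1)$ of $Q_{f,\sigma}$ in total variation.*

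(a) *Assumption* (A) *holds, the values $h_i(0)$ are known, and $\sigma>1/(2c_1)$.*

(b) *Assumption* (A) *holds with $H_1=\cdots=H_n$ unknown, and $\sigma>1/(2c_1)$.*

(c) *The errors are independent with unknown laws, mean zero, variances at most $\sigma_0^2<\sigma^2$, and $\mathbb P\{|\epsilon_i|>y\}\le Ce^{-cy}$. Here $\sigma_0$ is any fixed constant.*

Case (c) implies that the obstruction cannot be avoided by settling for heteroscedastic Gaussian, or merely sub-Gaussian, pseudo-data.

**Corollary 3.1.** *Assume* (A), (B) *and $\alpha\le\alpha_s$, and fix $c,C>0$. No sequence of Markov kernels has an output that is uniformly within $o(1)$, in total variation, of a vector $(f(x_i)+e_i)_{i\le n}$ with independent centered $e_i$ satisfying $\mathbb P\{|e_i|>y\}\le Ce^{-cy}$. This holds even if the laws of the $e_i$ may depend on $f$ and $H_1,\ldots,H_n$.*

**Remark 3.2.** The negative results concern the reduction of the whole experiment. They do not say that any particular estimation problem has a slower rate. We do not treat $s<1$, multivariate designs, or the single value $\sigma=1/(2c_1)$ when $\alpha>\alpha_s$.

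## Appendix

### A.1. Proof of Proposition 3.1

Put $a_i(b)=\mathbb EK_b(Y_i-t)$. In both cases $b\to0$. By (A) and Taylor's formula,

$$\mathbb E\xi_i=\int_{-\Delta_i}^0h_i=h_i(0)\Delta_i+O(\rho^2),\qquad a_i(b)=\int K(y)h_i(by-\Delta_i)dy=h_i(0)+O(b^s+\rho).\tag{A.1}$$

In the same way, $a_i(\beta)=h_i(0)+O(n^{-1/4})$.

We have $\mathbb E\zeta_i=ba_i(b)/\bar K$ and $\mathbb E\zeta_i^2\le Cb$. Hence $\sum_{i\in I}\zeta_i$ has variance $O(n^\eta)$ and mean at least $(c_1-o(1))n^\eta/\bar K$. Since $c_1>1/(2\sigma_1)$, Bernstein's inequality shows that this sum is smaller than $J_n$ with probability at most $\exp(-cn^\eta)$. The increments lie in $\{-1,0,1\}$, so outside this event the stopped sum equals $J_n$ exactly.

Let $w_i=\lambda\,\mathbb P\{T\ge i\}$. Since $\lambda q\to2\sigma_1$, we have $\sum_{i\in I} w_i\le C$. The event $\{T\ge i\}$ depends only on earlier indices, and therefore

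$$\sum_{i\in I}w_ia_i(b)=\frac1{J_n}\,\mathbb E\sum_{i\in I,\,i\le T}\zeta_i=1+O(ne^{-cn^\eta}).\tag{A.2}$$

For the same reason, $\mathbb EX(I,v)=v+\sum_iw_i\{\mathbb E\xi_i-va_i(\beta)\}$. This is the formula in (i), with

$$\Gamma=1-\sum_iw_ia_i(\beta),\qquad A=\sum_iw_i\{\mathbb E\xi_i-\Delta a_i(\beta)\}.$$

The bounds on $\Gamma$ and $A$ follow from (A.1) and (A.2).

For (ii), let $d_i=\xi_i-vK_\beta(Y_i-t)$. By (3.2),

$$|\mathbb Ed_i|\le C(\rho+|v|)=o(q^{-1/2}),\qquad \mathrm{Var}\,d_i\le\Big(\frac12+\frac{C|v|}{\sqrt\beta}\Big)^2=\frac14+o(1),\qquad |d_i|\le C\sqrt q.$$

Thus $X(I,v)$ differs from $\lambda\sum_{i\le T}(d_i-\mathbb Ed_i)$ by at most a deterministic $o(q^{-1/2})$. This stopped martingale has second moment at most $\lambda^2q(1/4+o(1))=(\sigma_1^2+o(1))/q$. The tail bound follows from the maximal form of Bernstein's inequality. ∎

### A.2. Proof of Lemma 3.1

Let $g_+$ and $g_-$ be the positive and negative parts of (2.3). Since $\int g=1$, we have $\|g_+/\int g_+-g\|_1\le2\int g_-$. The density of $G$ is therefore within $2\,\mathbb E\int g_-$ of $\mathbb Eg$. As $g$ is affine in each $U_j$, the function $\mathbb Eg$ depends only on the means. We bound $\mathbb E\int g_-$, and then identify $\mathbb Eg$.

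*A second moment bound.* The Fourier transform of $g$ is the entire function

$$\hat g(\omega)=\int e^{\mathrm i\omega y}g(y)dy=e^{-\tau^2\omega^2/2}\prod_{j\le\min(R,r)}(1+\mathrm i\omega z_j).$$

We have $\sum_{j\le r}|\mathbb Ez_j|\le r/r_0$ and $\sum_{j\le r}\mathbb Ez_j^2\le r^2/r_0^2\to1$. Since $|1+\mathrm i\omega z|^2=1-2z\,\mathrm{Im}\,\omega+|\omega|^2z^2$ for real $z$, independence gives, for real $x$,

$$\mathbb E|\hat g(x\pm\mathrm i)|^2\le C\exp\{-(\tau^2-r^2/r_0^2)x^2\}.$$

By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\mathbb E\|g\|_1^2\le \mathbb E\int g(y)^2(e^{2y}+e^{-2y})dy\le C.\tag{A.3}$$

*Positivity.* Consider the event

$$\max_{j\le r}|z_j|\le r^{-2/5},\qquad \sum_{j\le r}z_j^2\le\frac{1+\tau^2}2.$$

The tail assumption, and Hoeffding's inequality for the variables $\min(U_j^2,r^{1/5})$, show that its complement has probability at most $\exp(-cr^{1/10})$ for large $r$. By (A.3), the complement contributes at most $C\exp(-cr^{1/10})$ to $\mathbb E\int g_-$.

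Now work on this event. Let $\bar z=\sum z_j$ and $\tau_1^2=\tau^2-\sum z_j^2$, with sums over $j\le\min(R,r)$. Then $(\tau^2-1)/2\le\tau_1^2\le\tau^2$. The Fourier transform of $g(\bar z+\cdot)$ is

$$F(\omega)=e^{-\tau^2\omega^2/2}\prod_j(1+\mathrm i\omega z_j)e^{-\mathrm i\omega z_j}.$$

For every complex $w$ we have $|(1+w)e^{-w}|\le e^{|w|^2/2}$, and for small $w$ we have $(1+w)e^{-w}=\exp\{-w^2/2+O(|w|^3)\}$. Consequently, for real $x,x'$,

$$|F(x+\mathrm ix')|\le\exp\{-\tau_1^2x^2/2+\tau^2x'^2\},\tag{A.4}$$

$$F(\omega)=e^{-\tau_1^2\omega^2/2}\{1+O(r^{-1/10})\}\qquad\text{for }|\omega|\le2r^{1/10}.\tag{A.5}$$

By (A.4), the inversion integral $g(\bar z+y)=(2\pi)^{-1}\int e^{-\mathrm i\omega y}F(\omega)d\omega$ may be taken along any horizontal line.

For $|y|\le r^{1/20}$, use the line $\omega=x-\mathrm iy/\tau_1^2$. By (A.5), the range $|x|\le r^{1/10}$ contributes $\varphi_{\tau_1}(y)(1+o(1))$. By (A.4), the rest contributes at most $C\exp(-cr^{1/5}+Cr^{1/10})$, which is $o(\varphi_{\tau_1}(y))$. Hence $g(\bar z+y)>0$ for these $y$.

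For arbitrary $y$, the line $\omega=x-\mathrm iy/(2\tau^2)$ gives $|g(\bar z+y)|\le C\exp\{-y^2/(4\tau^2)\}$. It follows that $\int g_-\le C\exp(-cr^{1/10})$, which proves the first assertion.

*Equal means.* Put $z=\sqrt r\,\theta/r_0$, so that $|z|\le1/r_0$, and let $g_j=(1-z\partial)^j\varphi_\tau$. Then $\mathbb Eg=\mathbb Eg_{\min(R,r)}$. For $|\mathrm{Im}\,\omega|=1$,

$$\mathbb E|1+\mathrm i\omega z|^{2R}=\exp\{r_0(|1+\mathrm i\omega z|^2-1)\}\le\exp\{2+|\omega|^2/r_0\}.$$

So (A.3) holds for $g_R$, as it does for $g_{\min(R,r)}$. Hence

$$\|\mathbb Eg-\mathbb Eg_R\|_1\le C\,\mathbb P\{R>r\}^{1/2}\le C\exp(-cr^{1/3}).$$

Finally, the Fourier transform of $\mathbb Eg_R$ is $e^{-\tau^2\omega^2/2}\,\mathbb E(1+\mathrm i\omega z)^R=\exp\{-\tau^2\omega^2/2+\mathrm i\omega\sqrt r\,\theta\}$. ∎

### A.3. Proof of Theorem 3.1 (i)

*The pilots.* Each median $t$ uses at least $cn^{1/2+3\eta}$ observations. Both $\mathbb P\{\epsilon_i\le\rho/2\}$ and $\mathbb P\{\epsilon_i\ge-\rho/2\}$ are at least $1/2+c\rho$. By Hoeffding's inequality and (3.1), we have $\max_i|\Delta_i|\le\rho$ outside an event of probability $2n\exp(-cn^\eta)$. We condition on first cells for which this holds. For each bin $B$, let $\Delta_B$ be the value of $\Delta_i$ at its first index.

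The pilots $v$ of different blocks are independent. For each of them $q\asymp Mn^{-\eta}$, so $b\le n^{-1/4}$ by (3.2), and $V\sqrt q\asymp n^{\eta/4}$. By Proposition 3.1 (ii), clipping changes the mean by at most $C\exp(-cn^{\eta/4})$. Proposition 3.1 (i) and (3.1) then give, for every bin $B$ of the block,

$$|\mathbb Ev-\Delta_B|\le Cn^{\nu/4-1/2},\qquad |v-\Delta_B|\le2V.\tag{A.6}$$

Given all the pilots, the statistics $X(\mathcal C,v)$ of the working cells are independent. By Proposition 3.1, (2.1), (3.1) and (3.2), the mean for a cell $\mathcal C\subset B$ is

$$\theta_{\mathcal C}(v)=\Delta_B+\Gamma_{\mathcal C}(v-\Delta_B)+A_{\mathcal C},\qquad |\Gamma_{\mathcal C}|\le Cn^{-\nu/4-\eta},\qquad |A_{\mathcal C}|\le Cn^{-1/2-\eta}.\tag{A.7}$$

*Replacement by Gaussian inputs.* We introduce two auxiliary arrays. Given the pilots, let the $X^*_{\mathcal C}$ be independent $N(\theta_{\mathcal C}(v),\sigma_1^2/\ell)$ variables. Let the $X^{**}_{\mathcal C}$ be independent $N(\Delta_B,\sigma_1^2/\ell)$ variables.

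After multiplication by $\sqrt\ell/\sigma_2$, all three arrays satisfy the assumptions of Lemma 3.1, given the pilots. For the means this follows from $V\sqrt m\to0$. For the second moments and tails of $X$ it follows from Proposition 3.1 (ii). There are at most $n$ bins, and $r\asymp n^\eta$ in each of them.

Up to a total variation error $O(n\exp(-n^c))$, Lemma 3.1 now gives two conclusions. First, Steps 3 and 4 produce the same law from $X$ as from $X^*$. Second, from $X^{**}$ they produce independent variables $Z_i\sim N(t+\Delta_B,\sigma^2)$, $i\in B$. By (3.1), the law of these variables is within $O(n^{-\eta})$ of $Q_{f,\sigma}$. A Markov kernel cannot increase total variation, so it remains to compare $X^*$, with $v$ integrated out, to $X^{**}$.

*The mixture over $v$.* Both arrays are independent across blocks. In one block, let $e(v)$ be the vector with coordinates $\sqrt\ell\,\{\theta_{\mathcal C}(v)-\Delta_B\}/\sigma_1$. By (A.6) and (A.7),

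$$\|\mathbb Ee(v)\|^2\le CMn^{-1-2\eta}\le Cn^{-\nu-2\eta},$$

$$\|e(v)\|^2\le CM\big(n^{-\nu/2-2\eta}V^2+n^{-1-2\eta}\big)\le Cn^{-\nu/2-\eta/2}.$$

Let $v'$ be an independent copy of $v$. The chi-square divergence of $X^*$ from $X^{**}$ on this block is

$$\mathbb E\exp\langle e(v),e(v')\rangle-1\le\|\mathbb Ee(v)\|^2+\sup_{|v|\le V}\|e(v)\|^4\le Cn^{-\nu-\eta},$$

because $e^x\le1+x+x^2$ for $|x|\le1$. There are at most $n^\nu$ blocks. The total divergence is thus $O(n^{-\eta})$, and the total variation distance is $O(n^{-\eta/2})$. ∎

### A.4. Proof of Lemma 3.2

We use the randomization criterion (Le Cam (1964); Torgersen (1991, Chap. 6)) in the following form. If the deficiency of $\mathcal E_j$ relative to $\mathcal G_j$ exceeds $\kappa$, then there are a prior on $\Omega_j$, a finite action set, a gain function $g_j$ with values in $[0,1]$, and a decision rule in $\mathcal G_j$ with expected gain $p_j$, such that every rule in $\mathcal E_j$ has expected gain at most $p_j-\kappa$.

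Draw the parameters $\omega_j$ independently from these priors. Given a point of the sample space of $\bigotimes_j\mathcal G_j$, apply the $j$th rule to its $j$th component to get an action $a_j$. Then toss independent coins with success probabilities $g_j(\omega_j,a_j)$, and count the successes. For $0\le x\le1$, let $S_x$ denote a sum of independent Bernoulli variables with parameters $p_j-x\kappa$.

If the point is drawn from $\bigotimes_j\mathcal G_j$, the count has the law of $S_0$. Suppose instead that it is produced by a kernel $\mathsf T$ from data $(\mathbf Y_1,\ldots,\mathbf Y_N)$ of $\bigotimes_j\mathcal E_j$. Given these data and the actions, the $\omega_j$ are independent, each with its posterior law given $\mathbf Y_j$. The coins are then independent, with success probabilities at most

$$\pi_j(\mathbf Y_j)=\max_a\mathbb E\{g_j(\omega_j,a)\mid\mathbf Y_j\}.$$

The variables $\pi_j(\mathbf Y_j)$ are independent, with means at most $p_j-\kappa$. So the count is stochastically smaller than $S_1$. For every nondecreasing $\Psi$ with values in $[0,1]$, the worst-case error of $\mathsf T$ is therefore at least $\mathbb E\Psi(S_0)-\mathbb E\Psi(S_1)$.

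Each $S_x$ has variance at most $N/4$. Taking for $\Psi$ the indicator of $[\sum_j p_j-N\kappa/2,\infty)$, Chebyshev's inequality gives the first bound.

For the second bound we may assume $\kappa\le N^{-1/2}$. Let $\Psi$ increase linearly from 0 to 1 on the interval with center $\sum_j p_j$ and length $8\sqrt N$. Let $S_x^{(j)}$ be $S_x$ without its $j$th term. With probability at least $3/4$, both $S_x^{(j)}$ and $S_x^{(j)}+1$ lie in that interval. Hence

$$-\frac d{dx}\mathbb E\Psi(S_x)=\kappa\sum_j\mathbb E\{\Psi(S_x^{(j)}+1)-\Psi(S_x^{(j)})\}\ge\frac3{32}\sqrt N\kappa.$$

Integration over $[0,1]$ completes the proof. ∎

### A.5. Proof of Theorem 3.1 (ii)

We keep $u$ and $\nu$ from (2.1), and define the other parameters afresh. Take $\eta=0$ if $\alpha=\alpha_s$, and take $\eta>0$ small if $\alpha<\alpha_s$. For small constants $c_*,c_{**}\in(0,1)$, set

$$N=\lceil n^{\nu+\eta}\rceil,\qquad M=n/N,\qquad k=\lceil Mn^{-u}\rceil,\qquad b=c_*n^{-u},$$

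$$\delta=c_{**}b^s,\qquad \mu=c_{**}n^{-1/2+\eta/2},\qquad \vartheta=c_{**}n^{\nu/4-1/2+\eta/2}.$$

By (2.1), we have $M/k\asymp n^u$ and

$$\mu\sqrt M\asymp\vartheta\delta\sqrt M\asymp\delta^2\asymp n^{-\nu/2}.\tag{A.8}$$

Moreover $M(\mu+\vartheta)^2=O(n^{-\nu/2})$ and $Mb\delta^2=O(n^{1-u-3\nu/2})$. The last exponent equals $1/(2\alpha_s)-3/(1+4\alpha_s)$, which is negative because $\alpha_s>1/2$. So there is $c_0>0$ such that, for large $n$,

$$M(\mu+\vartheta)^2+Mb\delta^2+\delta^2\le n^{-2c_0}.\tag{A.9}$$

*The signals.* Cut $[0,1)$ into $N$ equal half-open intervals. At least half of them contain at most $2M$ design points, and we call these *active*. The *trapezoid* of an interval is the continuous function that equals one on its middle third, vanishes outside the interval, and is linear on the outer thirds.

Fix an active interval, with trapezoid $\phi$. Cut its middle third into $k$ equal pieces, with trapezoids $\phi_1,\ldots,\phi_k$. By (B),

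$$\sum_i\phi_j(x_i)^2\ge cM/k\qquad\text{for every }j.\tag{A.10}$$

For a parameter $\omega=(\theta,(\mu_j),(\gamma_j))$ with $|\theta|\le\vartheta$, $|\mu_j|\le\mu$ and $|\gamma_j|\le\delta$, define on this interval

$$f=\theta\phi+\sum_j\mu_j\phi_j,\qquad \gamma=\sum_j\gamma_j\phi_j.$$

Each active interval has its own parameter, and $f=\gamma=0$ elsewhere. The Hölder constant of $f$ is at most $3\vartheta N^\alpha+3\mu(3Nk)^\alpha$. By (2.1) this is at most $L$, for small $c_{**}$ and our choice of $\eta$. Also $|f|\le b/2$ for large $n$.

*The error laws.* Choose $a\in(c_1,c_3)$ with $2ac_2<1$, and choose $c_4\in(c_2,1/(2a))$. Let $P^\circ$ be the uniform law on $[-1/(2a),1/(2a)]$. Put

$$\psi(y)=\frac{a}{1/2-ac_4}\,\mathrm{sgn}(y)\,1\{|y|>c_4\},$$

so that $\int_{y<0}\psi\,dP^\circ=-a$. Let $\chi$ be smooth, even and supported on $[-1,1]$, with $\int\chi=0$ and $\chi=1$ on $[-1/2,1/2]$. Give $Y_i$ the following density with respect to $P^\circ$:

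$$1+\{1+\gamma(x_i)\}f(x_i)\psi(y)+\gamma(x_i)\chi(y/b).\tag{A.11}$$

For large $n$ this is a probability density. For $|y|\le b/2$, its distribution function is $1/2+a\{1+\gamma(x_i)\}\{y-f(x_i)\}$, so its median is $f(x_i)$. On $[-c_2,c_2]$ the error has Lebesgue density $a\{1+\gamma(x_i)\chi((y+f(x_i))/b)\}$. Since $|\gamma|\le c_{**}b^s$, the error law belongs to $\mathcal H_s$ for small $c_{**}$ and large $n$.

*One active interval.* Let $J$ be an integer with $c_0J\ge1$ and $J\ge2$. Let $\Omega_1$ be the set of parameters with $\theta\in\{0,\pm\vartheta\}$, $\mu_j\in\{0,\pm\mu\}$ and $\gamma_j\in\{0,\pm\delta\}$, and let

$$\Omega=\{z\omega:\ \omega\in\Omega_1,\ z\in\{0,1/J,\ldots,1\}\}.$$

Let $P_\omega$ be the law of the observations in the interval, and $Q_\omega$ the corresponding Gaussian law. Write $\|\cdot\|$ for the $L_1$ norm of a signed measure. We claim that every kernel $\mathsf T$ satisfies

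$$\kappa:=\max_{\omega\in\Omega}\|\mathsf TP_\omega-Q_\omega\|\ge cn^{-\nu/2}.\tag{A.12}$$

The proof of (A.12) has three steps. Put $\kappa'=\kappa+1/n$, $\psi_i=\psi(Y_i)$ and $\chi_i=\chi(Y_i/b)$. Under $P_0$ these variables are centered, $\mathbb E\chi_i^2\le Cb$, and $\psi_i\chi_i=0$.

*Step 1: the kernel matches two derivatives.* Fix $\omega\in\Omega_1$. The likelihood ratios $dP_{z\omega}/dP_0$ and $dQ_{z\omega}/dQ_0$ extend to entire functions of $z$. For $|z|\le n^{c_0}$, their squared $L_2$ norms are at most

$$\exp\{C|z|^2M((\mu+\vartheta)^2+b\delta^2)\}\le C,$$

by independence and (A.9). For a measurable $w$ with $|w|\le1$, the function

$$z\longmapsto\int w\,d(\mathsf TP_{z\omega}-Q_{z\omega})$$

is thus analytic and bounded by $C$ on that disc. By Cauchy's estimates, it is within $C/n$ of its Taylor polynomial of degree $J$ on $[0,1]$. At the points $0,1/J,\ldots,1$ it is bounded by $\kappa$. Lagrange interpolation shows that its Taylor coefficients of orders one and two are at most $C\kappa'$, uniformly in $w$.

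We now compute these coefficients. Let $(Z_i)$ be the coordinates of the Gaussian experiment, and set

$$S=\sum_i\phi(x_i)\psi_i,\quad S_j=\sum_i\phi_j(x_i)\psi_i,\quad R_j=\sum_i\phi_j(x_i)\chi_i,\quad G_j=\sigma^{-2}\sum_i\phi_j(x_i)Z_i.$$

For a statistic $F$, write $\mathsf T[F]$ for the image under $\mathsf T$ of the signed measure $F\,dP_0$. Let $e\in\{-1,1\}^k$.

For $\omega=(0,\mu e,0)$, the first coefficient gives

$$\Big\|\sum_je_j\big(\mathsf T[S_j]-G_jQ_0\big)\Big\|\le C\kappa'/\mu.\tag{A.13}$$

For $\omega=(\pm\vartheta,0,\delta e)$, consider the part of the second coefficient that is odd in $\theta$. On the Gaussian side it vanishes, since $Q_\omega$ does not depend on $\gamma$. In the product of the densities (A.11) it equals $\theta\delta\sum_je_j(S_j+SR_j)$, because $\phi\phi_j=\phi_j$ and $\psi_i\chi_i=0$. Hence

$$\Big\|\sum_je_j\,\mathsf T[S_j+SR_j]\Big\|\le C\kappa'/(\vartheta\delta).\tag{A.14}$$

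For $\omega=(0,0,\delta e)$, the second coefficient of the likelihood ratio is $\delta^2\sum_{j<j'}e_je_{j'}R_jR_{j'}$ plus a term that does not depend on $e$. Subtracting the average over $e$ gives

$$\Big\|\sum_{j<j'}e_je_{j'}\,\mathsf T[R_jR_{j'}]\Big\|\le C\kappa'/\delta^2.\tag{A.15}$$

*Step 2: removing the signs.* A polynomial $p$ of degree $d$ in independent uniform signs satisfies $\|p\|_4\le3^{d/2}\|p\|_2$ (Bonami (1970)). By Hölder's inequality, $\|p\|_2\le3^d\|p\|_1$. If $p$ is multilinear and homogeneous in $k$ signs, the sum of the absolute values of its coefficients is therefore at most $3^dk^{d/2}\,\mathbb E|p|$.

Apply this pointwise to the densities, with respect to a common dominating measure, of the measures in (A.13)–(A.15), and integrate. We obtain

$$\sum_j\|\mathsf T[S_j]-G_jQ_0\|\le\frac{C\sqrt k\kappa'}{\mu},\qquad \sum_j\|\mathsf T[S_j+SR_j]\|\le\frac{C\sqrt k\kappa'}{\vartheta\delta},\qquad \sum_{j\ne j'}\|\mathsf T[R_jR_{j'}]\|\le\frac{Ck\kappa'}{\delta^2}.\tag{A.16}$$

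*Step 3: correlating the output with the input.* Draw the data from $P_0$, and let $Z$ be the output of $\mathsf T$. Let $w_j\in\{-1,1\}$ be the sign of $G_j(Z)$. By (A.10),

$$\sum_j\int w_jG_j\,dQ_0=\sum_j\int|G_j|\,dQ_0\ge c\sqrt{kM}.$$

The first two bounds in (A.16) give

$$-\mathbb E\Big(S\sum_jw_jR_j\Big)\ge c\sqrt{kM}-\frac{C\sqrt k\kappa'}\mu-\frac{C\sqrt k\kappa'}{\vartheta\delta}.$$

On the other hand, $\mathbb ES^2\le CM$. Since $w_j^2=1$, the third bound in (A.16) gives

$$\mathbb E\Big(\sum_jw_jR_j\Big)^2\le\sum_j\mathbb ER_j^2+\sum_{j\ne j'}\|\mathsf T[R_jR_{j'}]\|\le CMb+\frac{Ck\kappa'}{\delta^2}.$$

Apply the Cauchy–Schwarz inequality, divide by $\sqrt{kM}$, and use $Mb/k\le c_*$. This yields

$$c\le\frac{C\kappa'}{\mu\sqrt M}+\frac{C\kappa'}{\vartheta\delta\sqrt M}+C\Big(c_*+\frac{\kappa'}{\delta^2}\Big)^{1/2},$$

where $c$ and $C$ do not depend on $c_*$. Choose $c_*$ so that $C\sqrt{c_*}\le c/2$. Then (A.8) implies $\kappa'\ge cn^{-\nu/2}$, with a new constant $c$. Since $1/n=o(n^{-\nu/2})$, this proves (A.12).

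*Conclusion.* The observations outside the active intervals have the known law $P^\circ$ and can be simulated. So $D_n(\sigma)$ is at least the deficiency between the products of the experiments $(P_\omega)$ and $(Q_\omega)$ over the active intervals. There are at least $n^{\nu+\eta}/2$ factors, and each has deficiency larger than $cn^{-\nu/2}$. Lemma 3.2 gives $D_n(\sigma)\ge1-Cn^{-\eta}$ when $\alpha<\alpha_s$, and $D_n(\sigma)\ge c$ when $\alpha=\alpha_s$. ∎

### A.6. Proofs of Theorem 3.1 (iii), Proposition 3.2 and Corollary 3.1

**Proof of Theorem 3.1 (iii).** Take $P^\circ$ as in Section A.5, with $a$ so close to $c_1$ that $4a^2<\sigma^{-2}$. By approximating $2a\,\mathrm{sgn}(y)$, choose a smooth, bounded, odd function $\psi$ that vanishes near zero and satisfies

$$\int_{y<0}\psi\,dP^\circ=-a,\qquad \mathcal I:=\int\psi^2dP^\circ<\sigma^{-2}.$$

Consider i.i.d. observations from $P^\circ$, and from $(1+n^{-1/2}\psi)P^\circ$. For large $n$ both belong to the model, with $f\equiv0$ and $f\equiv n^{-1/2}$ respectively.

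By the central limit theorem for the log-likelihood ratio, the total variation distance between the two samples tends to $2\Phi(\sqrt{\mathcal I}/2)-1$, where $\Phi$ is the standard normal distribution function. The distance between the two Gaussian targets is $2\Phi(1/(2\sigma))-1$, which is larger. A kernel cannot increase the distance, so $\liminf_n D_n(\sigma)$ is at least half the difference. ∎

**Proof of Proposition 3.2.** Use the partition of Section 2 with $u=0$, cutting long blocks directly into bins. Since $\alpha>1/2$, the first and third bounds in (3.1) hold for small $\eta$. Replace (2.2) as follows.

In case (a), use $X(\mathcal C)=\sum_{i\in\mathcal C}\xi_i/\sum_{i\in\mathcal C}h_i(0)$.

In case (b), use the same statistic with $h_i(0)$ replaced by the average of $K_\beta(Y_i-t)$ over all second cells. This average has bias $O(n^{-1/4})$ and variance $O(n^{\eta-3/4})$. It is therefore within $Cn^{-1/4}$ of $h_1(0)$ with probability tending to one.

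In case (c), let $t$ be the mean of the first cells instead of their median, and let $X(\mathcal C)$ be the mean of $Y_i-t$ over $\mathcal C$.

In each case there is an event for the pilots, of probability tending to one, on which $\max_i|\Delta_i|\le\rho$ and the $X(\mathcal C)$ are conditionally independent with means $\Delta_B+O(n^{-1/2-\eta})$. They satisfy the second moment bound of Proposition 3.1 (ii) by direct computation, and its tail bound by Bernstein's inequality. The argument of Section A.3 now applies with $\Gamma_{\mathcal C}=0$. ∎

**Proof of Corollary 3.1.** Suppose that such kernels exist, and restrict attention to $\mathcal F_{\alpha_s}\subset\mathcal F_\alpha$. Since $\alpha_s>1/2$, we can compose them with the kernels of Proposition 3.2 (c), for a sufficiently large $\sigma$. This gives $D_n(\sigma)\to0$ at the exponent $\alpha_s$, contrary to Theorem 3.1 (ii). ∎
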